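# NORMAL THEORY FOR THE MOST PROBABLE BEST WITH MANY INPUT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most probable best (MPB) of a ranking and selection problem maximizes the posterior probability of being optimal. The usual tool for studying such a rule under repeated sampling is the Bernstein–von Mises theorem, which can fail once the number $L$ of input models is large relative to the number $m$ of observations per model. We prove a replacement. Consider independent, correctly specified, smooth input models with exponential moments, independent priors, and exponentially consistent posteriors. The vector of posterior probabilities of being optimal is within $O(m^{-1/2})$, in root mean square, of that of an exactly normal problem. The constant does not depend on the number of solutions, their response surfaces, or $L$, provided that $L\le e^{cm}$. For exponential families with compact convex parameter sets and priors bounded above and below, $L$ is unrestricted. Neither the rate nor the exponential range can be improved in general. Under the same conditions, we deduce guarantees on the reproducibility of the MPB and on inference about its real-world performance.

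## 1 INTRODUCTION

A simulation study that compares $k$ designs inherits the estimation error of its input models. Kim, Kim, and Song (2021) propose to handle this error by selecting the *most probable best* (MPB). Each solution has a *preference probability*, the posterior probability that it is optimal, and the MPB maximizes it. They argue that this choice is robust to input uncertainty, and then study how to compute it from a given data set. We study the robustness itself: how do the preference probabilities and the MPB vary from one data set to another?

With few input models and ample data, the Bernstein–von Mises (BvM) theorem reduces this question to a normal model. Simulation models often have the opposite shape. An arrival process with a separate rate for each quarter hour of the week has $L=672$ input parameters, and a year of data gives $m=52$ observations of each. The small departures from normality then accumulate. When $L/m\to\infty$, the posterior and its normal approximation can become mutually singular.

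Earlier work falls into three groups. The first keeps the input dimension fixed. It includes the asymptotic analyses of Xie et al. (2014), Wu et al. (2018), and Song and Nelson (2019). For the MPB, Kim et al. (2022) condition on a fixed posterior, and Song and Kim (2025) prove consistency for a fixed set of data sources. The second group proves BvM theorems in total variation with growing dimension (Ghosal 2000; Spokoiny 2013; Katsevich 2025). These require at least that the squared dimension be small relative to the total sample size, which here corresponds to $L\ll m$. The third group weakens the conclusion. Castillo and Nickl (2013) use a weak topology in infinite dimension, and Zou and Reeves (2026) compare free energies and posterior observables with those of a Gaussian model. Our question concerns the individual probabilities of arbitrarily many irregular regions, which these results do not address.

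In this work, we show that the restriction on dimension essentially disappears if the regions are fixed before the data are seen, as they are in ranking and selection (R&S). After a small nonrandom change of each input parameter, the whole vector of preference probabilities agrees with that of a normal problem up to $O(m^{-1/2})$ (Theorem 1). We assume independent sources, independent priors, and the regularity conditions of Section 2. The response surfaces need only be measurable. The result allows $L\le e^{cm}$ in general, and every $L$ for exponential families on compact convex parameter sets. To our knowledge, no earlier normal approximation of posterior probabilities of arbitrary events holds in this range.

Normal inequalities thereby become guarantees for the MPB (Theorem 2). For instance, if $p^*$ is its preference probability, two independent data sets give the same MPB with probability at least $(\mathrm E p^*-C/\sqrt m)_+^{3+2\sqrt2}$. Confidence statements about the MPB need a correction that depends on a threshold for $p^*$ and not on $k$ or $L$. For other approaches to inference after selection, see Berk et al. (2013) and Zrnic and Fithian (2024). Qian et al. (2024) analyze voting over subsamples. The normal inequalities we use are classical, and Chatterjee (2014) applies them in a similar way to the location of a Gaussian maximum. Our contribution is their transfer to non-normal posteriors.

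The proof treats posterior expectation as an operator. For one source, we show that it is close in operator norm to its normal counterpart. We then show that such errors do not accumulate in tensor products. This step is inspired by the tensorization of maximal correlation (Witsenhausen 1975) and by the complex contraction arguments of Beckner (1975) and Pisier (1982). The result resembles the invariance principle of Mossel et al. (2010), but needs no condition on influences.

Section 2 gives the assumptions and tools, and Section 3 formulates the problem. Section 4 states the main theorem, which Section 5 proves. Section 6 derives the guarantees for the MPB, and Section 7 shows sharpness.

## 2 PRELIMINARIES

There are $L$ independent data sources. Source $\ell$ supplies $m_\ell\ge m$ i.i.d. observations from a member $f_{\theta^c_\ell}$ of a parametric family indexed by $\Theta_\ell\subset\mathbb R^{d_\ell}$. The families may differ across sources. The prior on $\theta=(\theta_1,\dots,\theta_L)$ is a product of densities, and so is the posterior $\pi_m$. We write $\pi_m(h)=\int h\,d\pi_m$. The symbols $\mathrm P$, $\mathrm E$, and $\|\cdot\|_s$ refer to repeated sampling under $\theta^c$.

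In both assumptions the source index is suppressed, and the constants are common to all sources.

**Assumption 1** There is a constant $K$ such that the following hold.

- (a) We have $d\le K$, and $\Theta$ contains the ball of radius $1/K$ about $\theta^c$. On this ball, $\log f_\theta(z)$ is three times continuously differentiable in $\theta$. Its derivatives of orders one to three are bounded in norm by $M(z)$, where $\mathrm Ee^{M(Z)/K}\le K$.
- (b) The score at $\theta^c$ has mean zero. Its covariance $J$ equals minus the expected Hessian, and $J\succeq I/K$.
- (c) The prior density $\pi_0$ is positive on the ball, and $\log\pi_0$ is $K$-Lipschitz there.
- (d) For each $\epsilon>0$ there is $c_\epsilon>0$ with $\mathrm E\,\pi_m(|\theta-\theta^c|>\epsilon)\le c_\epsilon^{-1}e^{-c_\epsilon m_\ell}$.

Given the other parts, (d) follows from the usual testing condition of the BvM theorem by a standard argument (van der Vaart 1998, Chapter 10).

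**Assumption 2** The family is exponential, $f_\theta(z)=\exp\{\theta\cdot s(z)-A(\theta)\}$, and $\Theta$ is a compact convex subset of the interior of its natural parameter space. On $\Theta$ we have $I/K\preceq\nabla^2A\preceq KI$ and $1/K\le\pi_0\le K$.

This covers Poisson, exponential, gamma, normal, and categorical inputs with suitably bounded parameters.

Define the local parametrization and the normalized score of source $\ell$ by
$$\theta_\ell(u)=\theta^c_\ell+(m_\ell J_\ell)^{-1/2}u,\qquad x_\ell=(m_\ell J_\ell)^{-1/2}\sum_{j=1}^{m_\ell}\nabla\log f_{\theta_\ell^c}(Z_{\ell j}).$$
Let $\phi$ be the density of $N(0,I)$, and let $\mu=N(0,2I)$ have density $\phi_2$. Let $W_s$ be the Wasserstein distance of order $s$. We use three published results.

**(F1)** (Bonis 2020). Let $s\ge2$. The normalized sum of $m$ i.i.d. centered vectors with identity covariance is within $Cm^{-1/2}$ of $N(0,I)$ in $W_s$. Here $C$ depends only on $s$, the dimension, and the moment of order $s+2$.

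**(F2)** If $s\ge2$ and $g$ is a probability density with respect to $\mu$, then $W_s(g\mu,\mu)\le C_s\|g-1\|_{L^s(\mu)}$. Indeed, for the standard normal measure, Ledoux (2017) proves the bound $s\|\nabla\mathcal L^{-1}(g-1)\|_s$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator. Mehler's formula gives $\|\nabla e^{t\mathcal L}h\|_s\le(e^{2t}-1)^{-1/2}\|h\|_s$, and it remains to integrate over $t$ and rescale. Moreover, a finite $W_s$ distance from $\mu$ is attained by a map (Gangbo and McCann 1996).

**(F3)** (Nelson 1973). Suppose the coordinate pairs of $(X,Y)$ are independent and bivariate normal with correlation $\varrho\ge0$. For $s>1$,
$$\|\mathrm E[h(Y)\mid X]\|_s\le\|h(Y)\|_{1+\varrho^2(s-1)}.$$
For centered $h$, the Hermite expansion also gives $\|\mathrm E[h(Y)\mid X]\|_2\le\varrho\|h(Y)\|_2$.

## 3 PROBLEM FORMULATION

Let $y_i(\theta)$ be the mean simulation output of solution $i$, for $1\le i\le k$. These functions are only assumed measurable. For a tolerance $\delta\ge0$, put
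$$h_i(\theta)=\mathbf 1\Big\{y_i(\theta)-\min_jy_j(\theta)\le\delta\Big\},\qquad p_i=\pi_m(h_i).\tag{1}$$
The MPB maximizes $p_i$. When $\delta=0$ we break ties by a fixed rule, so that $\sum_ih_i=1$. Let $N=\max_\theta\sum_ih_i(\theta)$, the largest number of solutions that are $\delta$-optimal at one parameter value.

A *normal problem* is the following idealized instance, in any dimension. One observes $X\sim N(0,I)$, the true parameter being zero, and uses the flat-prior posterior $\nu_X=N(X,I)$. A posterior draw $Y$ then has marginal law $\mu$ and correlation $1/\sqrt2$ with $X$. We ask whether $p=(p_i)$ behaves like the preference vector of a normal problem, with an error that grows with neither $k$ nor $L$.

## 4 DIMENSION-FREE NORMAL APPROXIMATION

**Theorem 1** Fix $r\ge2$. There are positive constants $c$, $C$, and $m_0$, depending only on $r$ and the constants in the assumptions, with the following property. Suppose that Assumption 1 holds, that $m\ge m_0$, and that either $L\le e^{cm}$ or Assumption 2 holds.

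Then one can couple the data of each source with a standard normal vector $X_\ell$, independently across sources, and choose nonrandom maps $\psi_\ell$ such that
$$\|X_\ell-x_\ell\|_r+\|\psi_\ell-\mathrm{id}\|_{L^r(\mu)}\le Cm_\ell^{-1/2},\tag{2}$$
and the following holds with $X=(X_\ell)_\ell$ and $\Psi(w)=\big(\theta_\ell(\psi_\ell(w_\ell))\big)_\ell$. For every countable family of bounded measurable functions $h_i$,
$$\sum_i\mathrm E\big|\pi_m(h_i)-\nu_X(h_i\circ\Psi)\big|^r\le Cm^{-r/2}\,\sup_\theta\sum_i|h_i(\theta)|^r.\tag{3}$$
Under Assumption 2, the supremum may be replaced by $\sum_i\mathrm E\,\pi_m(|h_i|^r)$.

Neither $X$ nor $\Psi$ depends on the functions $h_i$. Applying (3) to (1) gives the result for R&S.

**Corollary 1** Under the conditions of Theorem 1, let $p'$ be the preference vector of the normal problem with mean functions $y_i\circ\Psi$ and the same tolerance. Then $\sum_i\mathrm E|p_i-p_i'|^r\le CNm^{-r/2}$. In particular, for $\delta=0$ and $r=2$,
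$$\mathrm E\sum_{i=1}^k(p_i-p_i')^2\le C/m.$$

For $\delta>0$, the largest error over all solutions is of order at most $N^{1/r}m^{-1/2}$. By choosing $r$ large, it tends to zero whenever $N$ is polynomial in $m$.

The map $\Psi$ moves each input parameter by $O(1/m)$, a vanishing fraction of its posterior standard deviation. It still cannot be omitted. Take $N(\theta_\ell,1)$ sources with $\theta^c_\ell=0$, $m_\ell=m$, and $N(1,1)$ priors. If $L/m\to\infty$, the event $L^{-1}\sum_\ell\theta_\ell>1/(2m+2)$ has posterior probability tending to one. With $\psi_\ell=\mathrm{id}$, its normal approximation tends to zero.

Theorem 1 thus says that the only error that accumulates over sources is a deterministic distortion of the response surfaces. Since $\Psi$ depends on $\theta^c$, the theorem is not a computational method, and it does not remove this bias. Its use is to transfer properties shared by all normal problems. We have not optimized the constants.

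## 5 PROOF OF THE APPROXIMATION THEOREM

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $m$ is sufficiently large.

### 5.1 One Input Model

We drop $\ell$ and write $m$ for $m_\ell$. Let $\lambda(u)$ be the log-likelihood ratio of $\theta(u)$ to $\theta^c$, and set
$$g(u)=\frac{\pi_0(\theta(u))}{\pi_0(\theta^c)},\qquad\Lambda(u)=\log\mathrm Ee^{u\cdot x},\qquad H=\nabla^2\lambda(0)+I,\qquad\tau=\frac1{24(2r+5)}.$$
Let $G$ be the event that $\|H\|\le\tau$ and $m^{-1}\sum_jM(Z_j)\le1+\mathrm EM(Z)$. Bernstein's inequality gives $\mathrm P(G^c)\le Ce^{-c_0m}$.

Let $\mathcal B=\{|u|\le\rho\sqrt m\}$. Choose the constant $\rho$ so small that $\rho^2\le c_0/2$ and, for $u\in\mathcal B$, we have $c\le g(u)\le C$, $\|\nabla^2\Lambda(u)-I\|\le\tau$, and
$$\big|\lambda(u)-u\cdot x+\tfrac12|u|^2\big|\le\tfrac12\|H\||u|^2+C|u|^3/\sqrt m\le\tau|u|^2\quad\text{on }G.\tag{4}$$
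This is possible by Assumption 1(a)–(c) and Taylor's theorem.

Let $q_0\propto ge^\lambda$ be the posterior density of $u$. On $G$, let $q_1$ be $q_0$ conditioned on $\mathcal B$. Off $G$, let $q_1$ be uniform on the unit ball. By Assumption 1(d),
$$\mathrm E\,\mathrm{TV}(q_0,q_1)\le Ce^{-cm}.\tag{5}$$
Put $q=q_0$ if Assumption 2 holds, and $q=q_1$ otherwise. Let $\bar q=\mathrm Eq$.

The first lemma is the key estimate. It rules out remote parameter values that receive their average posterior mass mostly from rare data sets that strongly favor them.

**Lemma 1** For all $u$, $\mathrm Eq(u)^r\le Ce^{-c|u|^2}\bar q(u)$. For $|u|\le\log m$, $\|q(u)\|_{2r}\le Ce^{C|u|^2}$.

*Proof.* Let $v=ru/(r+1)$, so that $r(u-v)=v$. Let $\tilde{\mathrm P}$ have density $e^{u\cdot x/2-\Lambda(u/2)}$ with respect to $\mathrm P$. Under $\tilde{\mathrm P}$, the vector $x$ has mean $\nabla\Lambda(u/2)$ and covariance $\nabla^2\Lambda(u/2)$.

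*Case $q=q_0$.* Here $\lambda(u)=u\cdot x-\Lambda(u)$. The set $\mathcal U=\{u:\theta(u)\in\Theta\}$ is convex and contains the centered ball of radius $r+1$. On it, $c\le g\le C$ and $cI\preceq\nabla^2\Lambda\preceq CI$. Let $u\in\mathcal U$ and $Q=\int_{\mathcal U}ge^\lambda$.

The unit ball about $v$ lies in $\mathcal U$, and Jensen's inequality on that ball gives $Q\ge ce^{v\cdot x-\Lambda(v)}$. Hence
$$\mathrm Eq(u)^r\le C\exp\{(r+1)\Lambda(v)-r\Lambda(u)\}.$$
Strong convexity of $\Lambda$ at $u/2$ and a Gaussian integral give
$$Q\le C\exp\{u\cdot x/2-\Lambda(u/2)+C|x-\nabla\Lambda(u/2)|^2\}.$$
By Jensen's inequality again,
$$\bar q(u)\ge ce^{2\Lambda(u/2)-\Lambda(u)}\,\tilde{\mathrm E}e^{-C|x-\nabla\Lambda(u/2)|^2}\ge ce^{2\Lambda(u/2)-\Lambda(u)}.$$
Since $(r+1)v=(r-1)u+2(u/2)$, strong convexity yields
$$(r+1)\Lambda(v)-(r-1)\Lambda(u)-2\Lambda(u/2)\le-c|u|^2,$$
which proves the first claim.

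*Case $q=q_1$.* Let $u\in\mathcal B$ and $Q=\int_{\mathcal B}ge^\lambda$. On $G$, (4) gives
$$c\exp\{v\cdot x-(\tfrac12+\tau)|v|^2\}\le Q\le C\exp\{(\tfrac12+2\tau)|x|^2\}.$$
The lower bound again uses the unit ball about $v$, and the upper bound is a Gaussian integral. The lower bound and $\Lambda(v)\le(1+\tau)|v|^2/2$ imply
$$\mathrm Eq(u)^r\le C\exp\Big\{-\frac{r|u|^2}{2r+2}+(2r+1)\tau|u|^2\Big\}.\tag{6}$$
The event $G^c$ contributes at most a constant, and only for $|u|\le1$.

By the Cauchy–Schwarz inequality, $\tilde{\mathrm P}(G^c)\le Ce^{(\rho^2-c_0)m/2}\le1/4$. Chebyshev's inequality then shows that, with $\tilde{\mathrm P}$-probability at least $1/2$, both $G$ and $|x-u/2|\le\tau|u|/2+C$ hold. On this event $|x|^2\le|u|^2+C$, and
$$\begin{aligned}\log\Big(q(u)\frac{d\mathrm P}{d\tilde{\mathrm P}}\Big)&\ge\Lambda(u/2)+\tfrac18|u|^2-\tfrac12|x-u/2|^2-2\tau|x|^2-(\tfrac12+\tau)|u|^2-C\\&\ge-(\tfrac14+4\tau)|u|^2-C.\end{aligned}$$
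Thus $\bar q(u)\ge ce^{-(1/4+4\tau)|u|^2}$. Since $r/(2r+2)\ge1/3$, (6) gives $\mathrm Eq(u)^r\le Ce^{-|u|^2/24}\bar q(u)$.

In both cases, the lower bound on $Q$ with $v=0$ gives $q(u)\le C(1+e^{u\cdot x})$. The second claim follows, because $2ru\in\mathcal B$ when $|u|\le\log m$. ∎

**Lemma 2** For each $n\ge2$, the data can be coupled with $X\sim N(0,I)$ so that $\|X-x\|_{2n}\le C_nm^{-1/2}$ and
$$D(u):=\min\Big\{1,\Big|\log\frac{q(u)}{\phi(u-X)}\Big|\Big\}\quad\text{satisfies}\quad\|D(u)\|_n\le\frac{C_n(1+|u|)^3}{\sqrt m}\quad\text{for }|u|\le\log m.$$

*Proof.* Take $X$ from (F1). Let $\Delta(u)=\log g(u)+\lambda(u)-u\cdot x+|u|^2/2$. On $G$ and for $u\in\mathcal B$,
$$q_1(u)=\frac{\phi(u-x)e^{\Delta(u)}}{\int_{\mathcal B}\phi(w-x)e^{\Delta(w)}dw},\qquad|\Delta(u)|\le\min\Big\{\frac{V(1+|u|)^3}{\sqrt m},\ \tau|u|^2+C\Big\},$$
where $V=C(1+\sqrt m\|H\|)$. Every moment of $V$ and of $x$ is bounded uniformly in $m$. Hence the event $G\cap\{V\le m^{1/10},|x|\le m^{1/10}\}$ fails with probability smaller than any power of $1/m$. As $D\le1$, we may work on this event.

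For $|w|\le4m^{1/10}$ we have $|\Delta(w)|\le1$. For larger $w$ we have $|w-x|\ge3|w|/4$, so both $\phi(w-x)$ and the integrand are at most $Ce^{-|w|^2/4}$. The denominator therefore differs from one by at most $CV(1+|x|)^3/\sqrt m\le1/2$. It follows that
$$\Big|\log\frac{q_1(u)}{\phi(u-X)}\Big|\le\frac{CV\{(1+|u|)^3+(1+|x|)^3\}}{\sqrt m}+|x-X|\,(|u|+|x|+|X|).$$
The Cauchy–Schwarz inequality gives the claim for $q_1$.

For $q_0$, note that $q_0=\pi_m(\mathcal B)q_1$ on $\mathcal B$ when $G$ holds. Also $\min\{1,|\log\pi_m(\mathcal B)|\}\le2\pi_m(\mathcal B^c)$, whose $L^n$ norm is exponentially small. ∎

Define the random kernels $\kappa(u)=q(u)/\bar q(u)$, for $\bar q(u)>0$, and $\kappa_0(u)=\phi(u-X)/\phi_2(u)$.

**Lemma 3** There are a coupling $X$ and a map $\psi$ carrying $\mu$ to $\bar q$ such that (2) holds and, for $s\in\{2,r\}$ and $s'=s/(s-1)$,
$$\int\|\kappa(\psi(w))-\kappa_0(w)\|_s^{s'}\,\mu(dw)\le Cm^{-s'/2}.\tag{7}$$

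*Proof.* Gaussian integration gives $\|\phi(u-X)\|_s=c_se^{-|u|^2/(2s+2)}$ for every $s\ge1$. Also $\nabla\kappa_0(u)=(X-u/2)\kappa_0(u)$. Fix $a$ with $r/(4r+4)<a<1/4$. For $s\in\{2,r\}$ we obtain
$$\|\kappa_0(u)\|_s^{s'}+\|\nabla\kappa_0(u)\|_s^{s'}\le Ce^{a|u|^2}.\tag{8}$$
Jensen's inequality under the measure $\kappa(u)\,d\mathrm P$, followed by Lemma 1, gives
$$\bar q(u)\le\bar q(u)\|\kappa(u)\|_s^{s'}=\Big(\frac{\mathrm Eq(u)^s}{\bar q(u)}\Big)^{\frac1{s-1}}\le\Big(\frac{\mathrm Eq(u)^r}{\bar q(u)}\Big)^{\frac1{r-1}}\le Ce^{-c_1|u|^2}.\tag{9}$$

We now choose constants in order. Take $t\ge r$ with $at/(t-1)<1/4$. Take $R=\sqrt{b\log m}$, with $b$ so large that
$$\int_{|u|>R}(1+|u|^{2t})\big(e^{-c_1|u|^2}+\phi_2(u)\big)du\le Cm^{-t}.\tag{10}$$
Take $\eta>0$ such that $b\eta$, $2t\eta$, and $a+2\eta$ are all less than $1/4$. Finally, take $X$ from Lemma 2 with $n$ large.

*Step 1: the region $|u|\le R$.* We have
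$$|q(u)-\phi(u-X)|\le2D(u)\phi(u-X)+q(u)\mathbf 1\{D(u)=1\}.$$
We claim that, for $s\in\{1,2,r\}$,
$$\|q(u)-\phi(u-X)\|_s\le Cm^{-1/2}e^{\eta|u|^2}\|\phi(u-X)\|_s.\tag{11}$$
For the first term, use Hölder's inequality with $D(u)$ in $L^n$. The exponent left for $\phi(u-X)$ tends to $s$ as $n$ grows, which gives the required bound. For the second term, $\mathrm P(D(u)=1)\le C_nm^{-n/3}$, so Lemma 1 bounds its $L^r$ norm by $C_nm^{Cb-n/(6r)}$. Since $\|\phi(u-X)\|_s\ge cm^{-b/4}$, (11) follows for large $n$.

Taking $s=1$ in (11), and then $s\in\{2,r\}$, gives
$$\Big|\frac{\bar q(u)}{\phi_2(u)}-1\Big|\le\frac{Ce^{\eta|u|^2}}{\sqrt m}\le\frac12,\qquad\|\kappa(u)-\kappa_0(u)\|_s\le\frac{Ce^{\eta|u|^2}}{\sqrt m}\|\kappa_0(u)\|_s.\tag{12}$$

*Step 2: the map.* Let $\sigma=\int_{|u|>R}\bar q\le Cm^{-t}$, and consider the probability density $\bar q\,\mathbf 1\{|u|\le R\}+\sigma\phi_2$. By (9) and (10), it is within $Cm^{-1/2}$ of $\bar q$ in $W_{2t}$, since only the tail mass has to move. By (10) and (12), its ratio to $\phi_2$ is within $Cm^{-1/2}$ of one in $L^{2t}(\mu)$. Thus (F2) provides a map $\psi$ carrying $\mu$ to $\bar q$ with $\|\psi-\mathrm{id}\|_{L^{2t}(\mu)}\le Cm^{-1/2}$. This proves (2).

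*Step 3: the integral.* Let $Y\sim\mu$ and $U=\psi(Y)$. The norms below act on the data, with $Y$ held fixed. On $\{|U|\le R\}$, (8) and (12) give
$$\|\kappa(U)-\kappa_0(Y)\|_s^{s'}\le Cm^{-s'/2}e^{(a+2\eta)|U|^2}+C|U-Y|^{s'}\big(e^{a|U|^2}+e^{a|Y|^2}\big).$$
On this region $U$ has density at most $2\phi_2$. Hölder's inequality with exponents $t$ and $t/(t-1)$ therefore bounds its contribution to (7) by $Cm^{-s'/2}$.

On $\{|U|>R\}$, we bound the two kernels separately. The term $\kappa(U)$ contributes at most $Cm^{-t}$, by (9) and (10). The term $\kappa_0(Y)$ contributes at most $C\sigma^{1/t}\le C/m$, by (8) and Hölder's inequality. As $s'\le2$, this proves (7). ∎

### 5.2 Many Input Models

Adding the errors of Lemma 3 over sources would cost a factor of $L$. We avoid this by showing that a small perturbation of the normal operator $Ph=\nu_X(h)$ is still a contraction. Functions in the next lemma are complex valued.

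**Lemma 4** There is $\eta_r>0$, depending only on $r$, with the following property. Let $S$ be a linear operator with $S1=0$ and $\mathrm E\,Sh=0$ for all $h$. If $\|Sh\|_s\le\eta_r\|h\|_{L^s(\mu)}$ for $s\in\{2,r\}$, then $\|(P+S)h\|_r\le\|h\|_{L^r(\mu)}$.

*Proof.* Put $\Gamma(z,w)=|z|^{r-2}|w|^2+|w|^r$. Taylor's formula gives, for complex $z$ and $w$,
$$c\,\Gamma(z,w)\le|z+w|^r-|z|^r-r|z|^{r-2}\mathrm{Re}(\bar zw)\le C\,\Gamma(z,w).\tag{13}$$
By scaling and continuity, it suffices to treat $h=1+g$ with $\int g\,d\mu=0$. Let $Y$ be a draw from $\nu_X$, and set
$$z=1+Pg,\qquad w=g(Y)-Pg,\qquad e=\|g\|_2^2+\|g\|_r^r.$$

We first show that $\|g\|_s\le C\|w\|_s$ for $s\in\{2,r\}$. Let $Y'$ be a second draw, conditionally independent of $Y$, and define $Og(Y)=\mathrm E[g(Y')\mid Y]$. The correlation between $Y$ and $Y'$ is $1/2$. We have $\|g-Og\|_s\le\|g(Y)-g(Y')\|_s\le2\|w\|_s$, and hence $\|g-O^jg\|_s\le2j\|w\|_s$. If $4^{j-1}\ge r-1$, (F3) gives $\|O^jg\|_s\le\|Og\|_2\le\|g\|_s/2$. The bound follows.

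Since $\max\{|z|,|Pg|\}\ge1/2$, Hölder's inequality gives
$$\mathrm E|w|^2\le C\,\mathrm E|z|^{r-2}|w|^2+C\|g\|_r^{r-2}\|w\|_r^2\le C\,\mathrm E\,\Gamma(z,w).$$
Therefore $e\le C\,\mathrm E\,\Gamma(z,w)$. As $\mathrm E[w\mid X]=0$, the lower bound in (13) yields
$$\|h\|_r^r\ge\mathrm E|z|^r+ce.$$

Now apply the upper bound in (13) with increment $Sg$. Because $\mathrm E\,Sg=0$, we may replace $|z|^{r-2}\bar z$ in the linear term by $|z|^{r-2}\bar z-1$. This has modulus at most $C(|Pg|+|Pg|^{r-1})$. Also $|z|^{r-2}\le C(1+|Pg|^{r-2})$. For $\eta_r\le1$, Hölder's inequality then gives
$$\mathrm E|z+Sg|^r\le\mathrm E|z|^r+C\eta_re.$$
It remains to choose $\eta_r\le c/C$. ∎

*Proof of Theorem 1.* Apply Lemma 3 to each source independently, and define
$$T_\ell h=\int\kappa_\ell(\psi_\ell(w))h(w)\,\mu(dw),\qquad P_\ell h=\nu_{X_\ell}(h),\qquad S_\ell=T_\ell-P_\ell.$$
Both $T_\ell$ and $P_\ell$ preserve constants and means. Hence $S_\ell1=0$ and $\mathrm E\,S_\ell h=0$. By (7) and the Minkowski and Hölder inequalities, $S_\ell$ has norm at most $\epsilon=Cm^{-1/2}$ on both $L^2$ and $L^r$.

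For complex $\zeta$, consider the operator polynomial
$$F(\zeta)=\bigotimes_{\ell=1}^L(P_\ell+\zeta S_\ell).$$
When $|\zeta|\le\eta_r/\epsilon$, each factor is an $L^r$ contraction by Lemma 4. By Fubini's theorem, so is $F(\zeta)$. The Schwarz lemma, applied to linear functionals of $F(\zeta)h-F(0)h$, gives
$$\|F(1)-F(0)\|_{L^r\to L^r}\le2\epsilon/\eta_r,$$
whatever the value of $L$.

Let $\tilde\pi$ be the law of $\theta$ when the local parameters are independent with densities $q_\ell$. Since $\psi_\ell$ carries $\mu$ to $\bar q_\ell$,
$$F(1)(h\circ\Psi)=\tilde\pi(h),\qquad F(0)(h\circ\Psi)=\nu_X(h\circ\Psi),\qquad\|h\circ\Psi\|_{L^r(\mu)}^r=\mathrm E\,\tilde\pi(|h|^r).$$
Consequently,
$$\sum_i\mathrm E|\tilde\pi(h_i)-\nu_X(h_i\circ\Psi)|^r\le Cm^{-r/2}\sum_i\mathrm E\,\tilde\pi(|h_i|^r).$$
Under Assumption 2 we have $\tilde\pi=\pi_m$, and the proof is complete. Otherwise, (5) gives $\mathrm E\,\mathrm{TV}(\pi_m,\tilde\pi)\le CLe^{-c_2m}$ for some $c_2>0$, and
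$$\sum_i|\pi_m(h_i)-\tilde\pi(h_i)|^r\le2^r\,\mathrm{TV}(\pi_m,\tilde\pi)\sup_\theta\sum_i|h_i(\theta)|^r.$$
For $L\le e^{c_2m/2}$, this term is absorbed in (3). ∎

## 6 ROBUSTNESS OF THE MOST PROBABLE BEST

Let $\delta=0$. As in Kim, Kim, and Song (2021), the MPB may be computed from $B$ posterior draws. At each draw we run the same inner R&S procedure, which sees only that draw and uses independent simulation replications. It need not be accurate. Procedures that allocate effort adaptively across draws are not covered.

Let $\hat p_i$ be the fraction of draws won by solution $i$. Let $i^*$ maximize $\hat p_i$, and put $p^*=\hat p_{i^*}$. The exact MPB is the case $B=\infty$ with an exact inner procedure.

**Theorem 2** Assume the conditions of Theorem 1 with $r=2$, and let $\epsilon=Cm^{-1/2}+B^{-1/2}$.

- (a) *Reproducibility.* If $\tilde\imath^*$ is obtained by repeating the study independently with new data, then
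$$\mathrm P(i^*=\tilde\imath^*)\ge(\mathrm Ep^*-\epsilon)_+^{3+2\sqrt2}.$$
- (b) *Inference.* Fix $\alpha\in(0,1)$ and $0<t<t'\le1$. For each $i$, let $F_i$ be any event of probability at most
$$\beta=\exp\Big\{-\Big(\sqrt{\log(1/t)}+\sqrt{2\log(1/(\alpha t))}\Big)^2\Big\}.$$
Then $\mathrm P(p^*\ge t'\text{ and }F_{i^*}\text{ occurs})\le\alpha+\epsilon^2/(t'-t)^2$.
- (c) *Overconfidence.* If $\mathrm E\hat p_i\le1/2$, then $\mathrm E(\hat p_i-t)_+\le(1-t)^2/2+3\epsilon$ for all $t\in[0,1]$.

In (b), $F_i$ may be the failure of a confidence interval for the real-world mean $y_i(\theta^c)$, computed from the same data. The interval must be valid for each fixed solution. No further allowance for $k$ or $L$ is needed. In (c), $(1-t)^2/2$ is the value for a uniform variable, which is the law of a preference probability in a tied normal problem with two linear solutions.

*Proof.* Let $h_i(\theta)$ be the probability that the inner procedure returns $i$ at $\theta$. Set $p'_i=\nu_X(h_i\circ\Psi)$ and $\gamma_i=\mathrm Ep_i'$, so that $\sum_i\gamma_i=1$. Theorem 1 and the multinomial variance give $\mathrm E\sum_i(\hat p_i-p'_i)^2\le\epsilon^2$. Since $0\le h_i\le1$, (F3) gives
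$$\|p_i'\|_s\le\gamma_i^{2/(s+1)}\qquad(s>1).\tag{14}$$

(a) Let $a_i=\mathrm P(i^*=i)$. By (14), two applications of Hölder's inequality, and Jensen's inequality,
$$\mathrm Ep^*-\epsilon\le\sum_i\mathrm E\,p_i'\mathbf 1\{i^*=i\}\le\sum_i\gamma_i^{\frac2{s+1}}a_i^{1-\frac1s}\le\Big(\sum_ia_i^{1+\frac1s}\Big)^{\frac{s-1}{s+1}}\le\Big(\sum_ia_i^2\Big)^{\frac{s-1}{s(s+1)}}.$$
Take $s=1+\sqrt2$, and note that $\sum_ia_i^2=\mathrm P(i^*=\tilde\imath^*)$.

(b) Outside an event of probability at most $\epsilon^2/(t'-t)^2$, the inequality $p^*\ge t'$ implies $p'_{i^*}\ge t$. By (14) and Markov's inequality,
$$\mathrm P(F_i,\ p_i'\ge t)\le\min\big\{\beta,\ t^{-s}\gamma_i^{2s/(s+1)}\big\}\le\beta^{\frac{s-1}{2s}}t^{-\frac{s+1}2}\gamma_i.$$
For $s=\sqrt{\log\beta/\log t}$, the right side equals $\alpha\gamma_i$. Sum over $i$.

(c) The variable $p''=p_i'/(1+2\epsilon)$ has mean at most $1/2$ and lies within $2\epsilon$ of $p_i'$. Borell's (1985) theorem states that, among $[0,1]$-valued functions of positively correlated normal vectors with given means, parallel half-spaces maximize the expected product. Let $\xi$ be one coordinate of $X$, and choose $b$ with $\mathrm P(\xi>b)=\mathrm P(p''>t)$. With $\Phi$ the standard normal distribution function,
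$$\mathrm E(p''-t)_+\le\mathrm E\,(\Phi(\xi)-t)\mathbf 1\{\xi>b\}\le(1-t)^2/2.\qquad∎$$

## 7 SHARPNESS ANALYSIS

**Proposition 1** Let $\delta=0$, and let all $m_\ell=m$ be sufficiently large.

- (a) *The rate is optimal.* Take Bernoulli sources with log-odds in $[-1,1]$, uniform priors, and $\theta^c=0$. Let $p_1=\pi_m(\theta_1<0)$. Every preference probability $p_1'$ of a normal problem satisfies $\mathrm E(p_1-p_1')^2\ge c/m$, under every coupling.
- (b) *No total variation version holds.* For these sources, and any couplings and maps chosen source by source, the expected total variation distance between $\pi_m$ and the image of $\nu_X$ under $\Psi$ is at least $1-e^{-cL/m}$.
- (c) *The exponential range is needed.* There are sources satisfying Assumption 1 such that, whenever $L\ge e^{5m}$, some R&S problem has $\mathrm E\sum_i(p_i-p_i')^2\ge c$ for every normal problem and every coupling.
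- (d) The exponent $3+2\sqrt2$ in Theorem 2(a) cannot be lowered.

*Proof.* (a) We may assume $\mathrm E(p_1-p_1')^2\le1/m$. By the classical BvM theorem, $p_1$ converges in law to the uniform distribution. Hence $\mathrm P(p_1'\le1/4)$ and $\mathrm P(p_1'\ge3/4)$ both exceed $1/5$.

The variable $p_1'$ is a 1-Lipschitz function of $X$. By Gaussian isoperimetry (Borell 1975), the $t$-neighborhood of a set of measure $\Phi(b)$ has measure at least $\Phi(b+t)$. Applied to the sublevel sets of $p_1'$, this shows that its law dominates $c_3$ times Lebesgue measure on $(1/4,3/4)$, for an absolute constant $c_3>0$.

On the other hand, $p_1$ is a function of a binomial count. By Chebyshev's inequality, it lies in a fixed set $\mathcal V$ of at most $C\sqrt m$ points with probability at least $1-c_3/8$. With probability at least $c_3/4$, the distance from $p'_1$ to $\mathcal V$ is at least $1/(8|\mathcal V|)$. Thus $|p_1-p_1'|\ge c/\sqrt m$ with probability at least $c_3/8$.

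(b) By (a), each source has $\mathrm E\,\mathrm{TV}^2\ge c/m$. The Hellinger affinity is at most $1-\mathrm{TV}^2/2$, is at least $1-\mathrm{TV}$, and multiplies over sources. Independence gives the claim.

(c) Take $N(\theta_\ell,1)$ sources with $\theta^c_\ell=0$ and uniform priors on $[-1,1]\cup[5,7]$. Of Assumption 2, only convexity fails. Let $\omega$ be one source's posterior mass on $[5,7]$, and let $\gamma=\mathrm E\omega$. Let $\bar z$ be its sample mean, with density $\varphi$, and let $a=\mathrm P(\bar z\ge3)\sim\varphi(3)/(3m)$.

Reflection about $3$ shows that $\omega\ge1/2$ when $\bar z\ge3$, and that $\omega\le e^{-4m(3-\bar z)}$ otherwise. Since $\varphi(3-s)\le\varphi(3)e^{3ms}$,
$$a/2\le\gamma\le a+\varphi(3)/m\le5a,\qquad\mathrm E\omega^2\ge a/4\ge\gamma/20.$$

Put $n=\lfloor1/(4\gamma)\rfloor$, which is at most $e^{5m}$. For $i\le n$, let solution $i$ be optimal when $\theta_i$ is the only one of $\theta_1,\dots,\theta_n$ in $[5,7]$. Let solution $n+1$ be optimal otherwise. Then $\mathrm Ep_i\le\gamma$ for $i\le n$, and
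$$\sum_{i\le n}\mathrm Ep_i^2\ge n\,\frac\gamma{20}(1-2\gamma)^{n-1}\ge\frac1{200}.$$
If $\mathrm E\sum_i(p_i-p_i')^2=\epsilon^2$, then $\mathrm Ep_i'\le\gamma+\epsilon$ for $i\le n$. Inequality (14) with $s=2$ gives $\sum_{i\le n}\mathrm Ep_i'^2\le(\gamma+\epsilon)^{1/3}$. Hence $200^{-1/2}\le\epsilon+(\gamma+\epsilon)^{1/6}$. Since $\gamma\to0$, $\epsilon$ is bounded away from zero.

(d) Take $L=k$ sources $N(\theta_\ell,1)$ with $\theta^c=0$ and uniform priors on $[-1,1]$. Let $y_i=-\theta_i$, and use the exact MPB. By symmetry, $\mathrm P(i^*=\tilde\imath^*)=1/k$. For fixed $k$, the limit of $\mathrm Ep^*$ as $m\to\infty$ is at least the probability that $X$ and $Y=X+\xi$ have their largest coordinate at the same index. Here $X$ and $\xi$ are independent standard normal vectors.

Let $j=\arg\max_iX_i$ and $s=\sqrt{2\log k}$. With probability tending to one as $k\to\infty$, we have $X_j\ge(1-o(1))s$ and $\max_{i\ne j}Y_i\le\sqrt2s$. Independently of this event, $\xi_j$ exceeds $(\sqrt2-1+o(1))s$ with probability $k^{-(\sqrt2-1)^2-o(1)}$. Since $(\sqrt2-1)^2=1/(3+2\sqrt2)$, any smaller exponent fails for large $k$. ∎
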